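# Winograd Convolution in Low Precision: Certified Point Selection and Predicted Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Winograd convolution is exact for every choice of distinct interpolation points, but that choice decides whether a low-precision network survives it. The optimal points have remained unknown even for small tiles, and current designs come from enumeration or evolutionary search. We determine them for the growth factor $\Gamma$, which bounds worst-case rounding error and fixes the expected error under a shared, RMS-calibrated quantization scale. For every tile size, filter size and positive definite operand covariance, point selection lifts without loss to a strictly convex problem over Hankel matrices. Its solution certifies the minimum and yields all optimal point sets, exactly one through each point of the projective line. The certificate extends to every exact real bilinear algorithm with the minimal multiplication count, in any spatial dimension with separable covariances. It also bounds the per-tap error functional $\Phi$. For white operands, we obtain the minimum of $\Phi$ exactly for $F(2,3)$, within $0.014\%$ for $F(4,3)$, within $0.62\%$ for $F(6,3)$, and with its exact leading constant for large tiles.

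## 1 Introduction and Positioning

Convolutional networks are commonly accelerated by Winograd's minimal filtering algorithms [1] and commonly deployed in narrow number formats. The algorithm $F(m,r)$ produces $m$ outputs of an $r$-tap filter from $n=m+r-1$ multiplications, by evaluating and interpolating polynomials at $n$ points, or nodes. Every node set gives the same exact output at the same multiplication count.

Node sets differ greatly once the transformed operands are rounded. Each product injects noise in proportion to its two encoder norms, and its decoder carries that noise to the output. The product $\lambda_j$ of the three norms therefore measures the contribution of term $j$. Two summaries govern the error: $\Gamma=\sum_j\lambda_j$ and $\Phi=\sum_j\lambda_j^2$. We ask which nodes minimize them.

Earlier work poses point selection and addresses it by search. Barabasz et al. prove error bounds and test small rational nodes [2]. Alam et al. scan quadruples $\{\pm c,\pm1/c\}$ and record that "the optimal set of points for small convolutions remains unknown" [3]. Ju and Solomonik ask for an algorithm that determines the nodes and diagonal scaling of optimal norm [4]. NOVA runs an evolution strategy on a Vandermonde condition number, with no optimality guarantee [5]. Tap-wise scaling and bit allocation improve the quantizer for given nodes [6, 7]. In numerical analysis, Gautschi optimizes small symmetric Vandermonde matrices numerically [8]. Beckermann determines the best conditioning of real Vandermonde and positive definite Hankel matrices up to polynomial factors [9]. That fixes an exponential rate, but it does not identify an optimal convolution algorithm.

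We adapt the strategy that Xie et al. developed for Strassen's algorithm [10]. They make a coefficient functional convex on a quotient by orthogonal symmetries, certify its minimum by a balance identity, and reach all minimal-rank algorithms through a classification theorem. Their class is a single group orbit. Ours is not, since projective changes of variable have three parameters while a node set has $n$. We instead regard the scaled evaluation matrix $V$ as a change of basis and pass to $VV^\top\in\mathrm{GL}_n/\mathrm O_n$. The image of the whole class is then a convex cone, and Gaussian quadrature turns each point of the cone back into an algorithm.

The ingredients have classical sources. The link between Hankel and scaled Vandermonde matrices is used in [9]. Our convex problem is an A-optimal design problem, with the balance identity in the role of Kiefer's equivalence condition [11]; see [12] for optimal weights and [13] for reducing a design to $n$ points. The classification is due to Winograd [14], and a multivariate version appears in [15]. The large-tile construction uses Bernstein–Szegő polynomials [16].

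The paper contributes three results.

- **An exact solution of point selection for $\Gamma$.** We find the minimum and all minimizers for every $F(m,r)$. Nesting these algorithms is optimal in higher dimensions, even against nodes that form no grid.
- **A proof of an empirical design rule.** For white operands and even $n$, the optimal set containing $\infty$ has the reciprocal form proposed by Alam et al.
- **Certified per-tap error.** We give exact or nearly exact values of $\min\Phi$ for the common tiles, together with a convex program whose output is asymptotically optimal.

Appendices A–E complete the proofs.

## 2 The Node Objective and Its Low-Precision Interpretation

### 2.1 Node Geometry and the Coefficient Functionals

Fix $m,r\ge2$ and $n=m+r-1$. The map $F(m,r)$ sends $g\in\mathbb R^r$ and $x\in\mathbb R^n$ to $y_a=\sum_b g_bx_{a+b}$, where $0\le a<m$ and $0\le b<r$. A *realization* is an exact real identity
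$$y=\sum_{j=1}^R\langle G_j,g\rangle\langle B_j,x\rangle A_j .$$
In $d$ dimensions, $a$ and $b$ are multi-indices, axis $k$ has sizes $m_k,r_k\ge2$, and $N=\prod_k n_k$. Every realization has $R\ge N$ (Appendix B). We call it *minimal* if $R=N$. Define
$$\lambda_j=\|A_j\|\,\|G_j\|\,\|B_j\|,\qquad \Gamma=\sum_j\lambda_j,\qquad \Phi=\sum_j\lambda_j^2,$$
and let $\Gamma_*$ and $\Phi_*$ be the infima over minimal realizations. Here $\Gamma$ is the growth factor of [17], and $\Phi$ is the functional of [10].

The three norms may come from arbitrary inner products, taken to be tensor products across axes. We write $\|B\|^2=B^\top\Sigma B$ for the third. The *white case* uses the standard norms. Permuting terms, or rescaling the three vectors of a term by scalars with product one, changes neither functional. We treat these operations as gauge.

Nodes lie on the projective line $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$. Put
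$$v_k(p)=(1,p,\dots,p^{k-1})^\top,\qquad v_k(\infty)=(0,\dots,0,1)^\top,\qquad v=v_n.$$
We identify a vector $f$ with the polynomial $f(p)=f^\top v(p)$, so $f(\infty)$ is its coefficient of degree $n-1$. A set $P$ of $n$ nodes has Lagrange polynomials $L_j$, characterized by
$$\sum_j v(p_j)L_j^\top=I. \tag{1}$$
Its Winograd realization is $(A_j,G_j,B_j)=(v_m(p_j),v_r(p_j),L_j)$. Hence
$$\lambda_j=\sqrt{W(p_j)}\,\|L_j\|,\qquad W(p)=\|v_m(p)\|^2\|v_r(p)\|^2.$$

The injective linear map $\mathcal H(x)=(x_{a+b})_{a,b}$ sends $v(p)$ to $v_m(p)v_r(p)^\top$. Pulling back the tensor-product norm along $\mathcal H$ gives a positive definite matrix $S$ with $W(p)=v(p)^\top Sv(p)$.

### 2.2 The Quantization-Error Interpretation

In the white one-dimensional case, the componentwise bound of [2, Corollary 1] and Cauchy–Schwarz give
$$\|\delta y\|\le(2n+r+4)\,\varepsilon\,\Gamma\,\|g\|\|x\|+O(\varepsilon^2)$$
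at unit roundoff $\varepsilon$. For expected error we adapt the model of [10].

*Assumption 1 (decorrelated operand noise).* The encoder norms are the operand second moments: $\|G\|^2=\mathbb E\langle G,g\rangle^2$ and $\|B\|^2=\mathbb E\langle B,x\rangle^2$. Quantization adds noises $\epsilon_j,\eta_j$ to the two encoded operands of term $j$. These noises are centered, mutually uncorrelated and independent of the operands.

The first-order error is $\sum_j(\epsilon_j\langle B_j,x\rangle+\eta_j\langle G_j,g\rangle)A_j$. Its second moment is
$$\sum_j\|A_j\|^2\big(\|B_j\|^2\,\mathbb E\epsilon_j^2+\|G_j\|^2\,\mathbb E\eta_j^2\big). \tag{2}$$

With *per-tap scaling*, each noise variance is $s_q^2$ times the second moment of its own operand. Then (2) equals $2s_q^2\Phi$.

With *shared RMS scaling*, each variance is $s_q^2$ times the average second moment over the taps of its transformed tensor. Then (2) equals
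$$\frac{s_q^2}{N}\Big[\sum_j\|G_j\|^2\sum_j\|A_j\|^2\|B_j\|^2+\sum_j\|B_j\|^2\sum_j\|A_j\|^2\|G_j\|^2\Big]\ \ge\ \frac{2s_q^2\Gamma^2}{N}.$$
Equality holds in the gauge $\|A_j\|=1$, $\|G_j\|^2=\|B_j\|^2=\lambda_j$. Minimizing $\Gamma$ thus optimizes the nodes and diagonal scalings jointly for this quantizer.

## 3 A Class-Wide Certificate for Point Selection

### 3.1 Node Minimality and Its Class-Wide Extension

**Theorem 1 (class-wide $\Gamma$ optimum).** *Fix $m,r\ge2$ and the three inner products.*

1. *Exactly one positive definite $n\times n$ matrix $X$ has a Hankel inverse and satisfies*
$$\|Xv(p)\|^2=W(p)\qquad\text{for all }p\in\widehat{\mathbb R}. \tag{3}$$
*Its inverse is the unique minimizer, over positive definite Hankel matrices, of the strictly convex function*
$$J(H)=\operatorname{tr}(\Sigma H^{-1})+\operatorname{tr}(SH).$$
2. *The minimum over all minimal realizations of $F(m,r)$ is $\Gamma_*=\operatorname{tr}(\Sigma X)$.*
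3. *Modulo gauge, the minimizers are exactly the Winograd realizations on the sets*
$$P_q=\{q\}\cup\{p\in\widehat{\mathbb R}: v(p)^\top Xv(q)=0\},\qquad q\in\widehat{\mathbb R}.$$
*Each $P_q$ has $n$ elements and is the only optimal set containing $q$.*
4. *In $d$ dimensions, $\Gamma_*=\prod_k\operatorname{tr}(\Sigma_kX_k)$. It is attained by nesting one-dimensional optima.*

The proof has two steps. We first optimize over node sets, and then pass to all minimal realizations.

For the first step, attach weights $c_j>0$ to a node set and form the positive definite Hankel matrix $H=\sum_jc_jv(p_j)v(p_j)^\top$. By (1), $H^{-1}=\sum_jL_jL_j^\top/c_j$. Therefore
$$J(H)=\sum_j\Big(\frac{\|L_j\|^2}{c_j}+c_jW(p_j)\Big)\ge2\Gamma(P), \tag{4}$$
with equality at $c_j=\|L_j\|/\sqrt{W(p_j)}$. Appendix A shows that $J$ has a unique minimizer and that (3) is its stationarity condition, which proves part 1.

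The balance identity (3) certifies all node sets at once:
$$\operatorname{tr}(\Sigma X)=\sum_jL_j^\top\Sigma Xv(p_j)\le\sum_j\|L_j\|\,\|Xv(p_j)\|=\Gamma(P). \tag{5}$$
To attain the bound, fix any $q$. Lemma A.1 writes $X^{-1}=\sum_jc_jv(p_j)v(p_j)^\top$ with $n$ distinct nodes, $p_1=q$, and all $c_j>0$. Then $Xv(p_j)=L_j/c_j$, so (5) is an equality. The zeros of $Xv(q)=L_1/c_1$ in $\widehat{\mathbb R}$ are exactly $p_2,\dots,p_n$. This node set is therefore $P_q$.

Conversely, suppose $P$ contains $q$ and attains equality in (5). Equality in Cauchy–Schwarz makes $Xv(q)$ proportional to the Lagrange polynomial of $q$. It thus vanishes at the other nodes of $P$, and $P=P_q$.

For the second step, Lemma B.1 shows that every minimal realization in $d$ dimensions evaluates at $N$ points of $\widehat{\mathbb R}^d$, modulo gauge. These points need not form a grid, but they satisfy (1) with $v(p)=\bigotimes_kv_{n_k}(p^k)$ and $L_j=B_j$. For $d=1$ this completes parts 2 and 3.

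For general $d$, the matrix $\bigotimes_kX_k$ satisfies (3) at every point of $\widehat{\mathbb R}^d$, with $W=\prod_kW_k$ and $\Sigma=\bigotimes_k\Sigma_k$. So (5) gives the product lower bound. Nesting multiplies $\Gamma$ and therefore attains it. ∎

| Component | Logical role | Proof |
|---|---|---|
| Convexity and coercivity of $J$ | Existence and uniqueness of $X$ | Appendix A |
| Balance identity (3) | Lower bound for every node set | Inequality (5) |
| Quadrature through a prescribed node | Attainment and equality set | Lemma A.1 |
| Classification | Extension to all minimal realizations | Lemma B.1 |

*Table 1. Components of the certificate.*

Optimal nodes thus come from one convex program in $2n-1$ variables, followed by the roots of one polynomial. Inequality (5) uses only identity (1), so evaluating at additional real nodes cannot lower $\Gamma$ either. Appendix A also shows that every local minimum of $\Gamma$ over one-dimensional node sets is global.

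### 3.2 Quantitative Consequences and the Φ Optimum

From here on we take the white case. Write $C_c=\{\pm c,\pm1/c\}$ for $c>1$.

**Corollary 2 (reciprocal form).** *The set $P_\infty$ is invariant under $p\mapsto-p$. For even $n$, it consists of $0$, $\infty$, quadruples $C_c$, and the pair $\pm1$ exactly when $4\mid n$.*

*Proof.* Negation and inversion of the nodes act on coefficients by sign changes and reversal, up to gauge, so they preserve $\Gamma$. The set $-P_\infty$ is optimal and contains $\infty$, so it equals $P_\infty$. If $n$ is even, the number of finite nodes is odd, which forces $0\in P_\infty$. Then $1/P_\infty$ is optimal and contains $\infty$, so it also equals $P_\infty$. Counting orbits decides whether $\pm1$ occur. ∎

**Theorem 3 (per-tap error at finite size).**

1. *In every dimension, $\Phi_*\ge\Gamma_*^2/N$.*
2. *With $F(2,3)$ along each of $d$ axes, $\Phi_*=(5+2\sqrt6)^d$. It is attained on $C_c^{\,d}$ with $(c-1/c)^2=\sqrt6$.*
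3. *For $d=1$, fix $P_0\subseteq\{0,\infty\}$ with $|P_0|+2k=n$. On the sign-symmetric sets $P_0\cup\{\pm p_1,\dots,\pm p_k\}$, where $0<p_1<\dots<p_k$, the functional $\Phi$ is strictly convex in $(\log p_j)_j$ and has a unique minimizer.*

Part 1 is Cauchy–Schwarz, and Appendix C proves the other two. The next theorem, proved in Appendix D, shows that sign symmetry costs nothing asymptotically. It also measures the limiting gap in part 1.

**Theorem 4 (sharp constants).** *Let $d=1$ and $a_k=\prod_{l=1}^{k-1}(2+2\sin(\pi l/k))$. As $n\to\infty$ along any sequence of pairs $m,r\ge2$,*
$$\Gamma_*^2\sim\frac{a_ma_r}{n^{1/2}},\qquad \Phi_*\sim\kappa\,\frac{a_ma_r}{n^{3/2}},\qquad \kappa=\frac{\Gamma_{\!E}(1/4)^2}{8\,\Gamma_{\!E}(3/4)^2}=1.094\ldots,$$
*where $\Gamma_{\!E}$ is Euler's gamma function. Sign-symmetric node sets attain both asymptotics.*

The trapezoidal rule gives $a_k\sim\frac12e^{4\mathsf Gk/\pi}$, where $\mathsf G$ is Catalan's constant. The base $e^{4\mathsf G/\pi}\approx3.210$ is Beckermann's [9]. Theorem 4 supplies the power of $n$ and the leading constants for convolution error.

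## 4 The Certificate on Deployed Tiles

### 4.1 Three-Tap Filters

Corollary 2 leaves at most one free parameter for each common tile. Appendices C and E carry out the resulting calculations.

| Tile | $\Gamma$-optimal set $P_\infty$ | $\Gamma_*$ |
|---|---|---|
| $F(2,3)$ | $\{0,\infty,\pm1\}$ | $2\sqrt2+2\sqrt3$ |
| $F(4,3)$ | $\{0,\infty\}\cup C_c$, $c\approx1.54$ | in $(18.4774,\,18.4779)$ |
| $F(6,3)$ | $\{0,\infty,\pm1\}\cup C_c$, $c\approx2.01$ | in $(54.3196,\,54.3200)$ |

*Table 2. Optimal growth factors.*

| Tile | Floor $\Gamma_*^2/n$ | $\Phi$ attained here | Customary nodes | NOVA nodes |
|---|---|---|---|---|
| $F(2,3)$ | $5+2\sqrt6$ | $5+2\sqrt6\approx9.899$ | $10$ | $10$ |
| $F(4,3)$ | $>56.902$ | $56.910$ | $129.27$ | $\approx135$ |
| $F(6,3)$ | $>368.82$ | $371.09$ | $371.375$ | $\approx2.6\times10^3$ |

*Table 3. Per-tap error coefficients. NOVA targets a different objective. Appendix E lists all the node sets.*

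The customary $F(4,3)$ nodes $\{0,\pm1,\pm2,\infty\}$ are far from optimal. Replacing them lowers the predicted per-tap RMS error of the nested two-dimensional algorithm by a factor of $2.27$. The rational set $\{0,\pm\frac23,\pm\frac32,\infty\}$ is already within $0.43\%$ of the one-dimensional floor.

For $F(6,3)$, the customary nodes $\{0,\pm\frac12,\pm1,\pm2,\infty\}$ are nearly optimal. No minimal realization lowers their $\Phi$ by more than $0.7\%$.

### 4.2 Scope of the Results

The theorems are unconditional statements about $\Gamma$ and $\Phi$. Their reading as expected error depends on Assumption 1, which omits clipping and the rounding of transform coefficients. We report no hardware measurements.

The $\Gamma$ problem is solved at every size. For $\Phi$, we do not determine the exact unrestricted minimizer at general finite sizes, and the sharp asymptotic is one-dimensional. Algorithms that spend extra multiplications on complex nodes lie outside the class, as do nonseparable covariances for $d>1$.

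## 5 Conclusion

Three links give the result. A second-moment model turns point selection into a problem about coefficient norms. A convex problem over Hankel matrices produces both a lower bound and the nodes that attain it. A classification then carries that bound to all minimal real algorithms in every dimension.

For the growth factor this settles point selection. For per-tap error it settles $F(2,3)$ and the one-dimensional large-tile limit, and leaves gaps below one percent for $F(4,3)$ and $F(6,3)$.

# Technical Appendix

## A Proof of the Γ Certificate

**Convexity and balance.** Positive definite Hankel matrices form a nonempty convex set that is open in the space of Hankel matrices. Since $S,\Sigma\succ0$, a bound on $J(H)$ bounds both $H$ and $H^{-1}$. The minimum is therefore attained.

Put $X=H^{-1}$. The derivatives in a Hankel direction $\Delta\ne0$ are
$$J'=\operatorname{tr}\big((S-X\Sigma X)\Delta\big),\qquad J''=2\,\|X^{1/2}\Delta X\Sigma^{1/2}\|_F^2>0.$$
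So $J$ has exactly one stationary point, which is its minimizer. The matrices $v(p)v(p)^\top$ span the Hankel matrices, because their antidiagonal values form the vectors $v_{2n-1}(p)$. Taking $\Delta=v(p)v(p)^\top$ shows that stationarity is equivalent to (3).

**Lemma A.1 (classical quadrature).** *Let $H=(h_{k+l})_{k,l<n}$ be positive definite and let $q\in\widehat{\mathbb R}$. There are $n$ distinct nodes, including $q$, and weights $c_j>0$ such that $H=\sum_jc_jv(p_j)v(p_j)^\top$.*

*Proof.* First take $q=\infty$. Define a linear functional by $\mathcal L(z^k)=h_k$ for $k\le2n-2$. It is positive on nonzero nonnegative polynomials, since these are sums of two squares.

Let $\psi$ be the monic polynomial of degree $n-1$ with $\mathcal L(\psi f)=0$ whenever $\deg f\le n-2$. If $\psi$ had fewer than $n-1$ sign changes, multiplying it by the corresponding linear factors would contradict positivity. Hence it has $n-1$ simple real zeros $p_j$.

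For $\deg f\le2n-3$, divide $f$ by $\psi$ and interpolate the remainder at these zeros. This gives $\mathcal L(f)=\sum_jc_jf(p_j)$ with constants $c_j$ independent of $f$. The remaining discrepancy in $h_{2n-2}$ is a multiple of $v(\infty)v(\infty)^\top$. Thus $H=V\operatorname{diag}(c)V^\top$ with $V$ invertible, and $H\succ0$ forces every $c_j>0$.

For general $q$, choose a rotation $\sigma$ of homogeneous coordinates with $\sigma q=\infty$. It induces an invertible matrix $U$ such that $Uv(p)$ is a nonzero multiple of $v(\sigma p)$ for every $p$. By the spanning property above, $UHU^\top$ is Hankel. Apply the first case to it and transform back. ∎

**No spurious local minima.** Let $P$ minimize $\Gamma$ locally, and build $H$ from $P$ with the weights that give equality in (4). By Lemma A.1, every nearby Hankel matrix $H'$ arises from a node set $P'$ containing $p_1$. The other nodes of $P'$ are the zeros of $H'^{-1}v(p_1)$, so $P'$ is close to $P$ in $\widehat{\mathbb R}$. Hence
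$$J(H')\ge2\Gamma(P')\ge2\Gamma(P)=J(H).$$
Convexity makes $H$ the global minimizer of $J$, and $P=P_{p_1}$.

## B The Minimal-Rank Classification

We include a proof of the form of [14, 15] that we need.

**Lemma B.1.** *Every realization has $R\ge N$. If $R=N$, then after a gauge change there are points $p_j\in\widehat{\mathbb R}^d$ with*
$$A_j=\bigotimes_kv_{m_k}(p_j^k),\qquad G_j=\bigotimes_kv_{r_k}(p_j^k),\qquad \sum_jv(p_j)B_j^\top=I.$$

*Proof.* Exactness means $\mathcal H(x)=\sum_j\langle B_j,x\rangle A_jG_j^\top$ for all $x$. The image of $\mathcal H$ has dimension $N$, so $R\ge N$. If $R=N$, the matrices $A_jG_j^\top$ form a basis of that image. Each is then nonzero, with entries that depend only on $a+b$.

Fix a term and an axis, with sizes $m,r$. Any nonzero fibers $\alpha$ of $A_j$ and $\gamma$ of $G_j$ along that axis satisfy
$$\alpha_{a+1}\gamma_b=\alpha_a\gamma_{b+1}\qquad(a\le m-2,\ b\le r-2).$$
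Suppose some $\gamma_b\ne0$ with $b\le r-2$, and put $p=\gamma_{b+1}/\gamma_b$. Then $\alpha=\alpha_0v_m(p)$ with $\alpha_0\ne0$, and the equations with $a=0$ give $\gamma=\gamma_0v_r(p)$. Otherwise $\gamma\propto v_r(\infty)$, and the equations with $b=r-2$ give $\alpha\propto v_m(\infty)$.

Since $m,r\ge2$, either fiber determines $p$. All nonzero fibers along this axis therefore share one node. Applying this to every axis gives the stated tensor products up to scalars, which we absorb into $B_j$. Finally, $A_jG_j^\top=\mathcal H(v(p_j))$, and injectivity of $\mathcal H$ gives the last identity. ∎

## C Sign-Symmetric Nodes and the Proof of Theorem 3

Put $u_j=p_j^2$. Let $\epsilon=1$ if $0\in P_0$ and $\epsilon=0$ otherwise. Write $\mathcal E(u)=\sum_{l\ge0}e_l(u)^2$, where the $e_l$ are the elementary symmetric polynomials, and let $u_{-j}$ omit $u_j$.

The Lagrange polynomial of $\pm p_j$ is proportional to $z^\epsilon(z\pm p_j)\prod_{l\ne j}(z^2-u_l)$. Separating even and odd coefficients gives
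$$\lambda_{\pm p_j}^2=\frac{W(p_j)(1+u_j)\,\mathcal E(u_{-j})}{4u_j^{1+\epsilon}\prod_{l\ne j}(u_j-u_l)^2}. \tag{C.1}$$
When the nodes $0$ and $\infty$ are present, $\lambda_0^2=\mathcal E(u)/\prod_lu_l^2$ and $\lambda_\infty^2=\mathcal E(u)$.

**Convexity.** Put $\sigma_j=\log u_j$. Each numerator is a positive sum of exponentials of linear forms in $\sigma$, so it is log-convex. On the ordered chamber, the function
$$-\log|u_j-u_l|=-\tfrac12(\sigma_j+\sigma_l)-\log\big(2\sinh\tfrac12|\sigma_j-\sigma_l|\big)$$
is also convex. Thus every $\lambda^2$ is log-convex. Along any line some $\sigma_j$ varies, and the factor $1+u_j$ makes the corresponding term strictly log-convex. Hence $\Phi$ is strictly convex.

**Attainment.** We have $\Phi=\|V^{-1}\|_F^2$, where $V$ has columns $v(p)/\sqrt{W(p)}$ for $p\in P$. Up to sign, these columns are continuous on $\widehat{\mathbb R}$. A sequence that leaves every compact subset of the chamber has a subsequence in which two nodes collide, possibly at $0$ or $\infty$. Then $V$ tends to a singular matrix and $\Phi\to\infty$. This proves part 3.

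**Small tiles.** With $t=(c-1/c)^2$, the formulas above give the following values.

| Tile and nodes | $\lambda^2$ at $0,\infty$ | $\lambda^2$ at $\pm1$ | $\lambda^2$ on $C_c$ |
|---|---|---|---|
| $F(2,3)$, $\{0,\infty,\pm1\}$ | $2$ | $3$ | |
| $F(2,3)$, $C_c$ | | | $\frac{(t+2)(t+3)}{4t}$ |
| $F(4,3)$, $\{0,\infty\}\cup C_c$ | $t^2+4t+6$ | | $\frac{(t+2)^2(t+3)}{4t}$ |
| $F(6,3)$, $\{0,\infty,\pm1\}\cup C_c$ | $2t^2+12t+20$ | $\frac{9(t^2+4t+6)}{t^2}$ | $\frac{(t+1)(t+3)^3}{2t^2}$ |

*Table C.1. Squared term magnitudes.*

By Corollary 2, the first row is $\Gamma$-optimal. So $\Gamma_*=2\sqrt2+2\sqrt3$ and $\Gamma_*^2/4=5+2\sqrt6$. The second row has $\Phi=t+5+6/t$, which equals this floor at $t=\sqrt6$.

In $d$ dimensions, Theorems 1(4) and 3(1) give the floor $(5+2\sqrt6)^d$. Nesting multiplies $\Phi$ and attains it. This proves part 2. ∎

## D Proof of Theorem 4

We build a weighted lower bound and a matching family of nodes from one polynomial, and then optimize the weight.

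Write $\langle\cdot\rangle$ for the mean over the unit circle, so that $\|F\|^2=\langle|F|^2\rangle$. Let $\overline{\mathbb H}$ be the closed upper half-plane together with $\infty$. Put $w(z)=(z-i)/(z+i)$ and $d\omega=dp/(\pi(1+p^2))$.

### D.1 The weight polynomial

Let $Z$ be the multiset of the $n-1$ points $e^{i\pi l/m}$, $0<l<m$, and $e^{i\pi l/r}$, $0<l<r$. Their arguments equidistribute in $(0,\pi)$. Define
$$E(z)=\prod_{\zeta\in Z}(z-\bar\zeta),\qquad a=|E(i)|^2=a_ma_r,\qquad M=a/\sqrt n .$$
Then $|E|^2=W$ on $\widehat{\mathbb R}$.

The multiset $Z$ is invariant under $\zeta\mapsto-\bar\zeta$. For $|z|=1$ and $y=\operatorname{Im}z$, we have $(z-\bar\zeta)(z+\zeta)=2iz(y+\operatorname{Im}\zeta)$. Hence
$$|E(z)|^2=\prod_{\zeta\in Z}2\,|y+\operatorname{Im}\zeta|.$$
For $y\ge0$ this is at most $a\,e^{-(n-1)(1-y)/2}$. For $y\le0$ it is at most $2^{n-1}$, which is exponentially smaller than $a$. The bound $2^{n-1}$ also holds there for each $|E(z)/(z-\bar\zeta)|^2$, because an unpaired factor has modulus at most $2$.

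At $z=ie^{iu/\sqrt n}$ we get $|E(z)|^2/a\to e^{-u^2/\pi}$, using $\int_0^\pi dt/(1+\sin t)=2$. Dominated convergence now gives $\|E\|^2\sim M/2$.

### D.2 Analytic multipliers

Call a function $h$ *admissible* if:

- it is a linear combination of $1$ and finitely many functions $1/(z-\bar\xi)$, with $\xi$ on the open upper unit semicircle;
- it satisfies $h(-\bar z)=\overline{h(z)}$;
- it has no zero in $\overline{\mathbb H}$.

For such $h$, the mean value property gives $\log|h(i)|=\int\log|h|\,d\omega$.

*Every positive, continuous, even function $\mu$ on $\widehat{\mathbb R}$ is a uniform limit of moduli of admissible functions.* To see this, approximate $\log\mu$ by the real part of a real polynomial in $w$. The exponential of that polynomial is symmetric and zero-free. It is a uniform limit on $\overline{\mathbb H}$ of polynomials in $w$, hence of polynomials in $1/(z+i)$.

Each $(z+i)^{-k}$ is in turn a uniform limit of products $\prod_{l\le k}(z-\bar\xi_l)^{-1}$ with distinct $\xi_l\to i$. Partial fractions put these in the required form. Averaging $h(z)$ with $\overline{h(-\bar z)}$ restores symmetry, and a sufficiently close approximation remains zero-free.

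Now fix an admissible $h$. Move each $\xi$ to a nearest point of $Z$ and symmetrize again, obtaining $h_n$. Then $h_n\to h$ uniformly on a neighborhood of $\overline{\mathbb H}$ in the Riemann sphere. For large $n$, the product $F=Eh_n$ is a polynomial of degree $n-1$, with real leading coefficient and all zeros in the open lower half-plane.

By D.1, $|F|^2/a$ is exponentially small on the unit circle outside any fixed neighborhood of $i$, and
$$\|F\|^2=\big(|h(i)|^2+o(1)\big)M/2. \tag{D.1}$$

### D.3 A weighted lower bound

For a real vector $L$, we have $|L^\top F|=L^\top\operatorname{Re}(e^{i\alpha}F)$ for some $\alpha$. Therefore
$$|L^\top F|^2\le\tfrac12\|L\|^2\big(\|F\|^2+|F^\top F|\big).$$
Moreover $F^\top F=\langle F(z)F(\bar z)\rangle=o(M)$, because one of $z,\bar z$ lies on the lower semicircle.

Interpolating $F$ at any node set gives
$$\|F\|^2\le\sum_j|F(p_j)|\,|L_j^\top F|\le\Big(\tfrac1{\sqrt2}+o(1)\Big)\|F\|\sum_j|h_n(p_j)|\lambda_j.$$
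By (D.1), uniformly over node sets,
$$\sum_j|h_n(p_j)|\,\lambda_j\ge\big(|h(i)|-o(1)\big)\sqrt M. \tag{D.2}$$

### D.4 Explicit nodes

Write $K(z)=(z+i)F(z)=Q(z)+iY(z)$ with real polynomials $Q$ and $Y$. Then $\deg Y<\deg Q=n$. On the real line, put
$$K(p)=|K(p)|e^{-i\theta(p)},\qquad \tau(p)=(1+p^2)\theta'(p).$$
All zeros of $K$ lie below the real axis. So $\theta'>0$, and $\theta$ increases by $n\pi$ between limits that are multiples of $\pi$. Thus $Q=|K|\cos\theta$ has $n$ simple real zeros $p_j$, which we take as nodes. They are sign-symmetric, because $K(-p)=(-1)^n\overline{K(p)}$.

At these nodes $|Q'(p_j)|=|K(p_j)|\theta'(p_j)$. Since $L_j=Q/((z-p_j)Q'(p_j))$, it follows that
$$|h_n(p_j)|^2\,\tau(p_j)\,\lambda_j^2=\frac{\|Q/(z-p_j)\|^2}{\theta'(p_j)}. \tag{D.3}$$
The function $Y/Q$, equal to $-\tan\theta$ on the real line, has residues $1/\theta'(p_j)$. Taking imaginary parts in its partial fraction expansion yields
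$$\sum_j\frac{|Q(z)|^2}{\theta'(p_j)\,|z-p_j|^2}=\frac{|K(z)|^2-|K(\bar z)|^2}{4\operatorname{Im}z}. \tag{D.4}$$
At $z=i$ we have $K(-i)=0$ and $Q(i)=K(i)/2$. Hence $\sum_j1/\tau(p_j)=1$.

Let $T$ be the mean of (D.4) over the unit circle. The left side is a sum of squared moduli of polynomials of degree less than $n$, so it is at most $nT$ pointwise. The arcs with $|\operatorname{Im}z|<n^{-2}$ therefore contribute $O(T/n)$.

On the rest of the circle, the right side is exponentially small relative to $a$ away from $\pm i$. Near $i$ we have $|z+i|^2/(4\operatorname{Im}z)\to1$, and the neighborhood of $-i$ contributes equally. Combining (D.1) and (D.3) gives
$$\sum_j|h_n(p_j)|^2\,\tau(p_j)\,\lambda_j^2=T=\big(|h(i)|^2+o(1)\big)M. \tag{D.5}$$

Take $h=1$. Cauchy–Schwarz gives $\Gamma^2\le T\sum_j1/\tau(p_j)=(1+o(1))M$. Together with (D.2), this proves $\Gamma_*^2\sim M$.

### D.5 The upper bound for Φ

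With $s=2p/(1+p^2)$ and $0\le\delta<\pi/2$, define
$$\rho_\delta(p)=\frac1\pi\int_\delta^{\pi-\delta}\frac{\sin t}{1-s\cos t}\,dt,\qquad I_\delta=\int\log\rho_\delta\,d\omega .$$
The integrand is the Poisson kernel at $e^{it}$ relative to $\omega$, so $\rho_0\,\omega$ is a probability measure. For $\delta>0$, the function $\rho_\delta$ is positive, continuous and even. Monotone convergence gives $I_\delta\uparrow I_0$ as $\delta\downarrow0$.

Differentiating the phase of $K=(z+i)Eh_n$ gives
$$\tau(p)=\sum_{e^{it}\in Z}\frac{\sin t}{1-s\cos t}+O(1)\ \ge\ n\big(\rho_\delta(p)-o(1)\big),$$
uniformly in $p$ for fixed $\delta>0$. The $O(1)$ term is uniform because $h_n$ converges to a zero-free analytic function on a neighborhood of $\widehat{\mathbb R}$.

By D.2, we can choose an admissible $h$ with
$$e^{-\varepsilon}\le|h|^2\rho_\delta\le e^{\varepsilon}\quad\text{on }\widehat{\mathbb R}. \tag{D.6}$$
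Then $\big|\log|h(i)|^2+I_\delta\big|\le\varepsilon$. For the nodes of D.4, equation (D.5) gives $\Phi\le(e^{2\varepsilon-I_\delta}+o(1))M/n$. Letting $\varepsilon,\delta\to0$ proves
$$\limsup n\Phi_*/M\le e^{-I_0},$$
and only sign-symmetric sets were used.

### D.6 The lower bound for Φ

Take node sets that minimize $\Phi$. They exist by compactness and the collision argument of Appendix C. We first determine their limiting distribution.

Let $Q$ now be the monic polynomial whose zeros are the finite nodes. Then
$$L_j(z)=L_j(i)\,\frac{Q(z)}{Q(i)}\,\frac{i-p_j}{z-p_j},$$
where the last factor is $1$ if $p_j=\infty$. That factor is bounded by an absolute constant on $|w(z)|\le\frac12$. For large $n$, the upper bound just proved gives
$$\sum_j\sqrt{W(p_j)}\,|L_j(i)|\le\sqrt n\,\Gamma\le n\sqrt{\Phi_*}\le n\sqrt a .$$
Interpolating $E$ therefore shows that
$$f=\frac{E(z)Q(i)}{E(i)Q(z)}=(1-w)\,\frac{\prod_{\zeta\in Z}\big(1-w\,\overline{w(\zeta)}\big)}{\prod_{j=1}^n\big(1-w\,\overline{w(p_j)}\big)}$$
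is $O(n)$ on $|w|\le\frac12$.

This function is zero-free there and equals $1$ at $w=0$. By the Borel–Carathéodory inequality, each fixed Taylor coefficient of $\log f$ is $O(\log n)$. For every fixed $k\ge1$, it follows that
$$\frac1n\sum_jw(p_j)^k=\frac1n\sum_{\zeta\in Z}w(\zeta)^k+o(1)\ \longrightarrow\ \int w^k\rho_0\,d\omega,$$
where the limit uses the Poisson formula. The empirical measure of the nodes thus converges weakly to $\rho_0\,\omega$.

Apply Cauchy–Schwarz to (D.2), with $h$ as in (D.6):
$$\liminf\frac{n\Phi_*}{M}\ge\frac{|h(i)|^2}{\int|h|^2\rho_0\,d\omega}\ge\frac{e^{-2\varepsilon-I_\delta}}{\int(\rho_0/\rho_\delta)\,d\omega}.$$
The last denominator tends to $1$ as $\delta\to0$, by dominated convergence. Hence $n\Phi_*/M\to e^{-I_0}$.

### D.7 The constant

Direct integration gives $\rho_0=\frac2\pi\operatorname{artanh}(s)/s$. Under $\omega$, the variable $|s|$ is distributed as $\sin u$ with $u$ uniform on $(0,\pi/2)$. The mean of $\log\sin u$ is $-\log2$, and $\operatorname{artanh}\sin u=\log\tan(\frac\pi4+\frac u2)$. Therefore
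$$I_0=\log\frac4\pi+\frac4\pi\int_{\pi/4}^{\pi/2}\log\log\tan x\,dx .$$
The integral equals $\frac\pi2\log\big(\sqrt{2\pi}\,\Gamma_{\!E}(3/4)/\Gamma_{\!E}(1/4)\big)$ [18]. Hence $e^{-I_0}=\kappa$. ∎

## E Arithmetic Behind the Tables

By Corollary 2, $\Gamma_*$ for $F(4,3)$ and $F(6,3)$ is the minimum over $t>0$ of the function $\Gamma(t)$ read from Table C.1. Each entry there is a Laurent polynomial with positive coefficients, so $\Gamma$ is convex in $\log t$. If $\Gamma'(t_0)<0<\Gamma'(t_1)$, the tangent inequality gives
$$\Gamma(t_0)-|\Gamma'(t_0)|(t_1-t_0)\le\Gamma_*\le\Gamma(t_0).$$

| Tile | $t_0$ | $t_1$ | $\Gamma(t_0)$ | $\Gamma'(t_0)$ | $\Gamma'(t_1)$ |
|---|---|---|---|---|---|
| $F(4,3)$ | $0.78$ | $0.79$ | $18.47785$ | $-0.0416$ | $0.0415$ |
| $F(6,3)$ | $2.27$ | $2.28$ | $54.31998$ | $-0.0312$ | $0.0187$ |

*Table E.1. Bracketing values, rounded to the digits shown.*

These values give the intervals in Table 2 and the floors in Table 3. For the attained values of $\Phi$, Table C.1 gives
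$$\Phi_{F(4,3)}(t)=3t^2+15t+28+\frac{12}t,\qquad \Phi_{F(6,3)}(t)=6t^2+44t+130+\frac{180}t+\frac{162}{t^2}.$$
The first equals $(245+51\sqrt{17})/8=56.9098\ldots$ at $t=(\sqrt{17}-1)/4$, and $57.143\ldots$ at $c=3/2$. The second equals $371.08\ldots$ at $t=2.17$, and $371.375$ at the customary value $c=2$.

The remaining entries follow from (C.1) and the formulas after it. They use the customary sets $\{0,\pm1,\infty\}$ and $\{0,\pm1,\pm2,\infty\}$, and the NOVA sets $\{0,\pm1,\infty\}$, $\{0,\pm\frac56,\pm\frac76,\infty\}$ and $\{0,\pm\frac35,\pm1,\pm\frac76,\infty\}$.
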